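# THE GAP IS A LEAST-SQUARES ERROR: A SHORT PROOF OF THE INTRINSIC–WRAPPED DIVERGENCE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curved representation space carries two natural Gaussian references: the intrinsic maximum-entropy distribution and the image of a tangent-space Gaussian. The main theorem of *Uniformity Is Relative* (Anonymous, 2027) states that no choice of scale makes them agree, and that their Kullback–Leibler divergence at equal second moments is of fourth order in curvature times scale. Its proof solves perturbatively for the scale parameter of the intrinsic reference. We give a proof in which that parameter is never computed or estimated. One convexity inequality expresses the gap exactly as a minimum over affine functions. In the flat limit, this minimum becomes the least-squares error of fitting a line to a parabola. The argument covers both signs of curvature, includes the truncation on the sphere, and gives the explicit constant. It also shows that optimal retuning of the tangent scale leaves this constant unchanged.

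## 1 INTRODUCTION

Regularizing representations toward a reference distribution requires a choice of reference, and in curved spaces the usual choices disagree. Anonymous (2027, Proposition 3) quantifies the disagreement in dimension $d\ge2$, constant curvature $K$ and mean squared radius $\rho$. The Kullback–Leibler (KL) divergence of the wrapped normal from the intrinsic maximum-entropy (MaxEnt) reference vanishes only for $K=0$. It cannot be removed by retuning, and it is asymptotic to $C_d(|K|\rho)^4$ near the flat limit.

The difficult part is the asymptotic law. The intrinsic reference contains two implicitly defined numbers, its normalizing constant and its scale parameter. A direct expansion has to track them accurately enough to expose the cancellation of all lower-order terms, and then has to integrate the remainders.

Our starting point is that these two numbers enter the log-density as the intercept and slope of an affine function of the squared radius. Moment matching says that this affine function is a minimizer, and the gap is the minimum value. We can therefore bound the gap above by testing one convenient affine function, and below by Fatou's lemma.

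The paper makes three contributions:

- We write the gap as an exact minimum in which neither implicit parameter of the intrinsic reference appears.
- We deduce the full theorem from the elementary convergence theorems and one least-squares computation.
- We show that the same argument gives the asymptotic size of the gap after optimal retuning.

## 2 RELATED WORK

**Intrinsic and wrapped references.** The MaxEnt normal distribution and its small-variance approximations are developed by Pennec (2006). Wrapped normals are used in hyperbolic learning by Nagano et al. (2019) and Mathieu et al. (2019). Yokota (2026) compares the two hyperbolic families as the dimension grows. The theorem proved here, including its constant, is due to Anonymous (2027), whose proof is the only earlier one we know. We retain that paper's observation that a change of scale absorbs the quadratic term of the log-Jacobian but not the quartic term.

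**Information projections.** It is classical that moment matching minimizes KL divergence over an exponential family (Csiszár & Matúš, 2003; see also Dymetman, 2026, Corollary 5). Proposition 1 is this principle with the normalizing constant left free, a device familiar from density estimation (Silverman, 1982). Barron & Sheu (1991) relate the error of such projections to $L^2$ approximation of bounded log-densities. Pairing a test function with a lower-limit inequality is the standard pattern of $\Gamma$-convergence (Dal Maso, 1993). Our contribution is to apply these ideas to the curvature gap, and we prove every instance of them that we use.

**Orthogonal-polynomial residuals.** Our least-squares computation is Rodrigues' formula for the second Laguerre polynomial (Szegő, 1975, Section 5.1). Up to scaling, Anonymous (2027, Eq. 31) reaches the same polynomial by matching coefficients. A second Hermite polynomial plays a similar role in the high-dimensional comparison of spherical heat kernels with von Mises–Fisher distributions by Miele & Bogunovic (2026).

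## 3 PRELIMINARIES

### 3.1 The Two Reference Distributions

Fix $d\ge2$, and let $r$ be the distance from a base point in the $d$-dimensional sphere, Euclidean space or hyperbolic space of curvature $K$. The volume Jacobian of the exponential map is

$$
J_K(r)=\left(\frac{s_K(r)}{r}\right)^{d-1},\qquad
s_K(r)=\begin{cases}\sin(\sqrt K r)/\sqrt K,&K>0,\\ r,&K=0,\\ \sinh(\sqrt{|K|}r)/\sqrt{|K|},&K<0.\end{cases}
$$

The intrinsic reference and the tangent family have radial densities

$$
q_{K,\rho}(r)\propto J_K(r)\,r^{d-1}e^{-\lambda r^2},\qquad q_{\tan,\lambda'}(r)\propto r^{d-1}e^{-\lambda' r^2}. \tag{1}
$$

As in Anonymous (2027), both are normalized on $0<r<\pi/\sqrt K$ if $K>0$, and on $r>0$ otherwise. We also keep that paper's hypothesis that the scale budget is active, so that $\lambda>0$ and $\mathbb E_{q_{K,\rho}}[r^2]=\rho$. We write $q_{\tan}$ for the *matched* tangent density, which also has second moment $\rho$, and set

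$$
\Delta=D_{\mathrm{KL}}(q_{\tan}\,\|\,q_{K,\rho}),\qquad
\Delta^*=\inf_{\lambda'}D_{\mathrm{KL}}(q_{\tan,\lambda'}\,\|\,q_{K,\rho}),\qquad \tau=|K|\rho .
$$

Under both references the direction is uniform and independent of $r$, so these are also the divergences between the full distributions.

Beyond calculus and basic Lebesgue integration, we use only Pinsker's inequality: $\|p-q\|_1^2\le 2D_{\mathrm{KL}}(p\|q)$ for probability densities $p,q$ (Tsybakov, 2009, Lemma 2.5).

### 3.2 Dimensionless Coordinates

For $K\ne0$, put

$$
\alpha=\frac d2,\qquad c=\frac{d-1}{180},\qquad \varepsilon=\frac{\tau}{\alpha},\qquad x=\frac{\alpha r^2}{\rho}.
$$

Then $t=\varepsilon x=|K|r^2$ ranges over $I=(0,\pi^2)$ if $K>0$, and over $I=(0,\infty)$ if $K<0$. Define $w$ on $I$ by removing from $\log J_K$ its term linear in $t$:

$$
t^2w(t)=(d-1)\cdot\begin{cases}\log(\sin\sqrt t/\sqrt t)+t/6,&K>0,\\ \log(\sinh\sqrt t/\sqrt t)-t/6,&K<0.\end{cases}
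$$

The function $w$ is continuous and depends only on $d$ and the sign of $K$. Near zero, the right-hand side is $-ct^2+O(t^3)$. At the other end of $I$ it tends to $-\infty$, logarithmically if $K>0$ and linearly if $K<0$. Hence

$$
w(0+)=-c,\qquad \sup_{t\in I}t^2w(t)<\infty,\qquad \int_I w(t)^2\,dt<\infty. \tag{2}
$$

These three facts are all the geometry we need.

## 4 THE GAP AS A MINIMUM OVER AFFINE FUNCTIONS

This section removes the implicit parameters from the problem. Let $q$ be the density of $x$ under the intrinsic reference. Let $p(x)\propto x^{\alpha-1}e^{-\beta x}$, with $\beta=\lambda'\rho/\alpha$, be its density under any member of the tangent family. Both are positive exactly where $\varepsilon x\in I$. For an affine function $\ell(x)=a+bx$, define

$$
h_\ell(x)=x^2w(\varepsilon x)+\ell(x).
$$

By Eq. 1, $\log(q/p)$ differs from $\log J_K$ by an affine function of $x$. Therefore

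$$
\log(q/p)=\varepsilon^2h_\ell\quad\text{for some affine }\ell. \tag{3}
$$

We measure the size of such functions with the nonnegative convex function $\varphi(y)=e^y-1-y$.

**Proposition 1 (Variational Identity).** Let $K\neq0$. Every tangent density $p$ satisfies $D_{\mathrm{KL}}(p\|q)=\mathbb E_p[\varphi(\varepsilon^2h_\ell)]$, with $\ell$ as in Eq. 3. For the matched density,

$$
\Delta=\min_{\ell\text{ affine}}\mathbb E_p\big[\varphi(\varepsilon^2h_\ell)\big]. \tag{4}
$$

*Proof.* Given in Appendix A.1. □

Equation 4 explains the fourth power, since $\varphi(y)\sim y^2/2$ near zero. As $\varepsilon\to0$, the function $h_\ell$ tends to $\ell-cx^2$, and the matched density will be seen to approach the Gamma density $\gamma(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$. The limiting problem is to fit a line to a parabola.

**Proposition 2 (Least-Squares Error).** We have

$$
m:=\min_{\ell\text{ affine}}\frac12\int_0^\infty\big(\ell(x)-cx^2\big)^2\gamma(x)\,dx=c^2\alpha(\alpha+1). \tag{5}
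$$

*Proof.* Given in Appendix A.2. □

## 5 POSITIVITY AND THE FOURTH-ORDER LAW

We can now state the theorem of Anonymous (2027). Its asymptotic part amounts to saying that the minimum in Eq. 4, divided by $\varepsilon^4$, tends to the minimum in Eq. 5.

**Proposition 3 (Main Theorem).** Let $d\ge2$, and let the scale budget be active.

(i) $\Delta\ge0$, and $\Delta=0$ exactly when $K=0$.

(ii) If $K\ne0$, then $\Delta^*>0$. Thus no value of $\lambda'$, and no sequence of values, removes the gap.

(iii) For fixed $d$ and either sign of $K$, as $\tau\to0$,

$$
\Delta=C_d\,\tau^4+o(\tau^4),\qquad C_d=\frac{(d-1)^2(d+2)}{8100\,d^3}.
$$

*Proof.* Given in Appendix A.3. □

Moment matching optimizes the second argument of the KL divergence, whereas retuning varies the first. Proposition 3 therefore leaves open whether $\Delta^*$ could be much smaller than $\Delta$. Our lower bound also settles this additional question.

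**Proposition 4 (Optimal Retuning).** For fixed $d\ge2$, $\Delta^*=C_d\,\tau^4+o(\tau^4)$ as $\tau\to0$.

*Proof.* Given in Appendix A.4. □

## 6 COMPARISON WITH THE PERTURBATIVE PROOF

The table lists the stages of the proof in Anonymous (2027, Appendix B.3), with that paper's equation numbers, and what replaces each of them.

| Perturbative proof | Present proof |
|---|---|
| Posit a second-order expansion of $\lambda-\lambda'$ (Eq. 27) | Not needed |
| Find its two coefficients from covariance conditions (Eqs. 26, 28, 29) | Not needed |
| Substitute back and compute a variance from four Gamma moments (Eqs. 30–32) | One integration-by-parts identity |
| Expand the normalization identity and the squared log-ratio (Eqs. 33, 34) | The exact identity of Proposition 1, followed by dominated convergence and Fatou's lemma |

The perturbative proof also leaves three analytic points to the reader. The existence of the expansion of $\lambda-\lambda'$ is assumed. The tail bounds that control the remainders are mentioned but not given. The Gamma moment formulas are only approximate for $K>0$, where the tangent density is truncated and $\log J_K$ is singular at the antipode.

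In our proof the first point does not arise. Truncation requires only convergence of the tangent density, without a rate. The hyperbolic tail and the antipodal singularity are covered together by one bound, Eq. 8.

## 7 CONCLUSION

The intrinsic–wrapped gap is the error of the best approximation of the log-Jacobian by an affine function of the squared radius, under the loss $e^y-1-y$. It is positive because the log-Jacobian is not affine. It has order four because the first non-affine term has order two and the loss is locally quadratic. Its constant comes from the squared norm of a Laguerre polynomial.

## A PROOFS

### A.1 Proof of the Variational Identity (Proposition 1)

Let $L=\log(q/p)$. Since $\mathbb E_p[e^L]=1$, we have $D_{\mathrm{KL}}(p\|q)=\mathbb E_p[-L]=\mathbb E_p[\varphi(L)]$. For any affine function $k$, convexity gives

$$
\varphi(L+k)\ge\varphi(L)+(e^L-1)k.
$$

The last term has expectation $\mathbb E_q[k]-\mathbb E_p[k]$ under $p$. This is zero when $p$ is matched, because both densities then have mean $\alpha$. So $k=0$ minimizes $\mathbb E_p[\varphi(L+k)]$. By Eq. 3, the functions $L+k$ are exactly the functions $\varepsilon^2h_\ell$. □

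### A.2 Computation of the Least-Squares Error (Proposition 2)

Let $H=(x^2\gamma)''/\gamma=x^2-2(\alpha+1)x+\alpha(\alpha+1)$. For every polynomial $P$, integrating by parts twice gives

$$
\int_0^\infty PH\,\gamma\,dx=\int_0^\infty P''\,x^2\gamma\,dx.
$$

There are no boundary terms, since $x^2\gamma$ and its derivative vanish at zero and decay exponentially. Thus $H$ is orthogonal in $L^2(\gamma)$ to all affine functions, and $\int H^2\gamma=2\int x^2\gamma=2\alpha(\alpha+1)$. The functions $\ell-cx^2$ are exactly the functions $k-cH$ with $k$ affine. Their norm is smallest at $k=0$, so $m=c^2\alpha(\alpha+1)$. □

### A.3 Proof of the Main Theorem (Proposition 3)

**Parts (i) and (ii).** If $K=0$, the moment conditions force $\lambda=\lambda'=d/(2\rho)$, so $\Delta=0$.

Let $K\ne0$, and suppose that tangent densities $p_n$ satisfy $D_{\mathrm{KL}}(p_n\|q)\to0$. By Pinsker's inequality, a subsequence converges to $q$ almost everywhere. By Eq. 3, the continuous function $x^2w(\varepsilon x)$ is then an almost-everywhere limit of affine functions. It is therefore affine, since convergence at two points forces the coefficients to converge. But it is asymptotic to $-cx^2$ at zero, with $c>0$, a contradiction. Hence $\Delta\ge\Delta^*>0$.

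**Part (iii).** Fix the sign of $K$ and let $p$ be matched. It suffices to show that $\varepsilon^{-4}\Delta\to m$ as $\varepsilon\to0$, because

$$
m\,\varepsilon^4=\frac{c^2(\alpha+1)}{\alpha^3}\,\tau^4=\frac{(d-1)^2(d+2)}{8100\,d^3}\,\tau^4.
$$

Below, $\varepsilon$ is small, $A$ denotes positive constants independent of $x$ and $\varepsilon$, and integrands are extended by zero where $\varepsilon x\notin I$.

*Pointwise limits.* If $K<0$, then $p=\gamma$. If $K>0$, consider the density proportional to $x^{\alpha-1}e^{-bx}$ on $(0,\pi^2/\varepsilon)$. Its mean decreases in $b$, the derivative being minus the variance, and tends to $\alpha/b$ for each fixed $b>0$. Since $p$ has mean $\alpha$, comparison with $b=1\pm\delta$ for arbitrarily small $\delta$ shows that $\beta\to1$. The normalizing constant of $p$ then tends to $\Gamma(\alpha)$. As $\alpha\ge1$, in both cases

$$
p(x)\to\gamma(x),\qquad p(x)\le Ae^{-x/2}. \tag{6}
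$$

Also, $\varphi(y)\sim y^2/2$ at zero, and $\varphi$ increases as $y$ moves away from zero in either direction. Hence

$$
\varepsilon^{-4}\varphi(\varepsilon^2z_\varepsilon)\to\begin{cases}z^2/2,&\text{if }z_\varepsilon\to z\in\mathbb R,\\ \infty,&\text{if }|z_\varepsilon|\to\infty.\end{cases} \tag{7}
$$

*Upper bound.* Test Eq. 4 with the fixed function $\ell$ that attains the minimum in Eq. 5. By Eqs. 2, 6 and 7, the integrand $G_\varepsilon=\varepsilon^{-4}\varphi(\varepsilon^2h_\ell)\,p$ tends pointwise to $\frac12(\ell-cx^2)^2\gamma$. Taylor's theorem gives $\varphi(y)\le\frac12y^2e^{\max(y,0)}$, and Eq. 2 gives $\varepsilon^2h_\ell(x)\le A+x/8$. Therefore

$$
G_\varepsilon(x)\le A\,h_\ell(x)^2e^{-3x/8}\le A\big(1+w(\varepsilon x)^2\big)e^{-x/4}. \tag{8}
$$

Since $w$ is bounded on $(0,1]$, dominated convergence gives $\int_0^{1/\varepsilon}G_\varepsilon\to m$. The rest of the integral is at most $Ae^{-1/(4\varepsilon)}\big(4+\varepsilon^{-1}\int_Iw^2\big)$, which tends to zero. Thus $\limsup\varepsilon^{-4}\Delta\le m$.

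*Lower bound.* Take $\varepsilon_n\to0$ along which $\varepsilon^{-4}\Delta$ tends to its lower limit, and let $\ell_n=a_n+b_nx$ be given by Eq. 3. After passing to a subsequence, one of two cases holds.

- The vectors $(a_n,b_n)$ converge. Then $h_{\ell_n}\to\ell-cx^2$ pointwise for some affine $\ell$.
- Their norms tend to infinity and their directions converge. Then $|h_{\ell_n}(x)|\to\infty$ for all $x>0$ with at most one exception.

Apply Fatou's lemma to $\varepsilon_n^{-4}\Delta=\int\varepsilon_n^{-4}\varphi(\varepsilon_n^2h_{\ell_n})\,p\,dx$, using Eqs. 6 and 7. In the first case the lower limit is at least $\frac12\int(\ell-cx^2)^2\gamma\ge m$, and in the second it is infinite. Thus $\liminf\varepsilon^{-4}\Delta\ge m$. □

### A.4 Extension to Optimal Retuning (Proposition 4)

Since $\Delta^*\le\Delta$, only a lower bound is needed. Fix the sign of $K$, and take $\varepsilon_n\to0$ along which $\varepsilon^{-4}\Delta^*$ tends to its lower limit. Let $q_n$ and $p_n$ be the intrinsic and matched densities. Choose tangent densities $\tilde p_n$ with $D_{\mathrm{KL}}(\tilde p_n\|q_n)\le\Delta^*+\varepsilon_n^5$.

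Both $D_{\mathrm{KL}}(\tilde p_n\|q_n)$ and $D_{\mathrm{KL}}(p_n\|q_n)$ tend to zero, so Pinsker's inequality gives $\|\tilde p_n-p_n\|_1\to0$. By Eq. 6, a subsequence of $\tilde p_n$ converges to $\gamma$ almost everywhere. The lower bound in Appendix A.3 uses only this convergence and the first assertion of Proposition 1, which holds for every tangent density. It therefore applies to $\tilde p_n$ and gives $\liminf\varepsilon^{-4}\Delta^*\ge m$. □
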